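# Pollution contracts for identical generators on a low-resistance ring: moral hazard creates a devil's staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Hernández-Santibáñez, Jofré and Possamaï, an independent system operator (ISO) dispatches generators through lossy lines and pays them for hidden abatement efforts. We ask which generators it puts to work when they are all identical. We answer on a long ring with low resistance and non-binding capacities, for a linear technology and a linear social cost, at all dates outside a short period before maturity. Every optimal contract shuts most generators down and obtains full effort from the others. If $n$ of the $N$ generators are active, they sit at the nodes $\lfloor jN/n\rfloor$, up to a rotation. Without moral hazard, their mean spacing converges to an integer as $N\to\infty$, except at finitely many dates. With moral hazard, however weak, it converges to a complete devil's staircase. This is a continuous function of time which pauses at every rational value it crosses, and is irrational only on a set of Hausdorff dimension zero. We compute the pauses asymptotically as the resistance vanishes.

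## 1 Introduction

An operator who regulates emissions in a power network decides who produces and who receives incentives to abate. The two decisions interact. An effort which removes a given fraction of emissions is worth more at a large plant, and it is also easier to detect in the total pollution. This favours concentrating production, whereas line losses favour spreading it out.

Hernández-Santibáñez, Jofré and Possamaï [14] introduced a model containing both forces. They reduce the contracting problem to a one-dimensional control problem, whose Hamiltonian is a non-convex minimum over the feasible plans. In a linear example they find the optimal remunerations for a given constant plan. The optimal plan itself is computed only numerically, on three nodes, where it goes through three regimes.

In this paper we ask what the optimal plan is when nothing distinguishes one producer from another. We place $N$ identical producers with a linear technology on a long ring, with small resistance $r$ and ample capacities, and we take a linear social cost. Outside a final period of length $O(r^{1/3})$, the ISO keeps a fraction of order $r^{1/3}$ of the plants running. We find their exact positions on the finite ring, and their number up to rounding.

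The effect of moral hazard appears in the way this number evolves. With contractible efforts, the limiting mean spacing between active plants jumps from integer to integer. With hidden efforts, a plant of output $q$ must be paid a risk premium proportional to $q^{-2}$. This premium is strictly convex, so the ISO wants to equalise outputs, which it does by interleaving long and short gaps. Every rational spacing in the relevant range is then optimal during an interval of time, and these intervals have full measure.

The proof first shows, by rerouting power, that there are no small producers. A change of variables adapted to the quadratic losses then turns the problem, without approximation, into a chain of Frenkel–Kontorova type. The twist condition of this chain is supplied by the risk premium.

**Related literature.** Dispatch with quadratic losses is studied by Escobar and Jofré [12], and under pollution constraints by Brotcorne, Guillot, Jofré and Vera [7]. There the operator solves a convex problem, with no hidden effort. Winter [17] showed that optimal incentives may discriminate between identical agents, and Ding, Li and Sun [11] bound the cost of forbidding this. Claveria Mayol [8] studies moral hazard with a network of peer effects. In these contracting models the principal does not dispatch production. Our benchmark without moral hazard is a facility location problem on a line, for which see Denardo, Huberman and Rothblum [10].

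The sets $\{\lfloor jN/n\rfloor\}$ are the maximally even sets of Clough and Douthett [9]. Such patterns are optimal in routing (Hajek [13]; Altman, Gaujal and Hordijk [1]) and in repulsive lattice gases (Hubbard [15]), where they produce a complete staircase (Bak and Bruinsma [5]).

We borrow several ideas from Aubry–Mather theory. The ordering argument goes back to Aubry and Le Daeron [4], see also Bangert [6]. Corners of the minimal cost at rational spacings are studied by Mather [16], and the link between exponential decay and completeness is due to Aubry [3]. Our formula for the steps has the form he found for piecewise parabolic chains [2]. What is new here is the exact reduction of the contracting problem to a chain, the resulting description of the optimal contract, and the role of moral hazard in it. Our chain is not smooth and depends non-trivially on the price of pollution, so we prove all the facts about it that we use.

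Section 2 presents the model and the optimal contract. Section 3 studies the spacing, and Section 4 evaluates the formulas. The proofs are in the appendices.

**Notations:** We set $\ell:=r^{-1/3}$. The constants $C$, and those implicit in $O(\cdot)$, depend only on the data $(c,A,h,\bar\alpha,k_0)$ introduced below. We write $u\asymp v$ if $u/v$ lies between two such positive constants, and $u\simeq v$ if $u=v(1+O(1/\ell))$. One-sided derivatives in the variable $\omega$ are denoted by $\partial^\pm$.

## 2 The model

We use the model of [14] with the following data.

**• The network.** The nodes are $i\in\mathbb Z/N\mathbb Z$, each with unit demand. Nodes $i$ and $i+1$ are joined by one edge in each direction, of resistance $r$, carrying flows $\phi_i^+,\phi_i^-\ge0$. Losses are shared equally between the two ends of an edge. With $S(\phi):=\phi+r\phi^2/2$, the productions $q_i\ge0$ must satisfy
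$$q_i=1+S(\phi_i^+)+S(-\phi_i^-)+S(-\phi_{i-1}^+)+S(\phi_{i-1}^-).\tag{2.1}$$

**• Pollution and moral hazard.** Producing $q$ costs $cq$, with $c>0$, and emits $q$ before abatement. Efforts take values in $[0,A]$, with $0<A<1$. Their cost $h\in C^2([0,A])$ is increasing and strictly convex, with $h(0)=0$. The ISO observes only the total pollution
$$\mathrm dL_t=\sum_i(1-a_{i,t})q_{i,t}\,\mathrm dt+\sigma\,\mathrm dW^a_t.$$
The producers have exponential utility with risk aversion $\rho$. We put
$$k:=\rho\sigma^2,\qquad \bar h:=h(A),\qquad K:=\tfrac12kh'(A)^2 .$$

**• Problem of the ISO.** Our starting point is the reduced problem of [14, Proposition 2.8]. The ISO chooses the plan and the sensitivity $Z_i$ of each remuneration to $L$. A producer with output $q$ and sensitivity $z$ responds with the effort
$$a^\star(q,z):=\operatorname*{argmin}_{a\in[0,A]}\{h(a)-z(1-a)q\}.$$
As in the explicit example of [14], the social cost of pollution is linear, with slope $\lambda>0$. Up to an additive constant, the ISO minimises
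$$\mathbb E\int_0^T\Big(\lambda L_t+\sum_i\big(2cq_{i,t}+h(a_{i,t})+\tfrac k2Z_{i,t}^2\big)\Big)\mathrm dt,\qquad a_{i,t}=a^\star(q_{i,t},Z_{i,t}).$$
By Fubini's theorem this equals $\lambda TL_0+\mathbb E\int_0^Tg(\lambda(T-t),Z_t,q_t,\phi_t)\,\mathrm dt$, where
$$g(\alpha,z,q,\phi):=\sum_i\Big(\alpha\big(1-a^\star(q_i,z_i)\big)q_i+2cq_i+h\big(a^\star(q_i,z_i)\big)+\tfrac k2z_i^2\Big).$$
A Borel selection of minimisers gives a bounded deterministic control, which is admissible. Hence a control is optimal if and only if it minimises $g(\alpha,\cdot)$ at the *price of pollution* $\alpha=\lambda(T-t)$, $\mathrm dt\otimes\mathrm d\mathbb P$-a.e. We write
$$\bar\alpha:=\lambda T,\qquad\kappa:=2c+(1-A)\alpha .$$

**Assumption 2.1.** Fix any $k_0>0$. For a large $M_0$ and a small $r_0>0$, depending only on $(c,A,h,\bar\alpha,k_0)$, we have
$$0<r\le r_0,\qquad k\le k_0\ell^2,\qquad N\ge M_0\ell,\qquad \alpha\in I:=[M_0/\ell,\bar\alpha].$$
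All production and line capacities are at least $r^{-1/2}$.

The bound on $k$ allows any fixed $\rho$ and $\sigma$. It also allows the risk premium of an active producer to be comparable to its cost of effort.

### 2.1 The optimal contract

**Theorem 2.2.** *Let Assumption 2.1 hold with $k>0$. There is a function $\omega:I\to(0,\infty)$, independent of $N$ and with $\omega\asymp\ell$, such that every minimiser of $g(\alpha,\cdot)$ has the following properties.*

*(i) Each producer is either idle, with $q_i=z_i=a_i=0$, or active, with $a_i=A$ and $z_i=-h'(A)/q_i$.*

*(ii) If $n$ producers are active, then up to a rotation they occupy the nodes*
$$\lfloor jN/n\rfloor,\qquad j=0,\dots,n-1,$$
*and each produces $N/n+O(1)$. The pair $(\alpha,n)$ determines the minimiser up to a rotation.*

*(iii) We have $|n-N/\omega(\alpha)|<1$. Every minimiser at a higher price in $I$ has at least $n$ active producers.*

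For instance, if $N/n=m+2/5$ with $m$ an integer, the gaps between active producers repeat the pattern $m,m,m+1,m,m+1$. Since the price falls over time, the ISO runs fewer and larger plants as maturity approaches.

**Remark 2.3.** Our theorems concern the minimisers of $g$. For a non-linear social cost, they therefore describe the feedback controls of [14, Theorem 2.9] whenever the space derivative of the value function lies in $I$.

## 3 The spacing of the active producers

### 3.1 A benchmark without moral hazard

If efforts are contractible, no risk premium is paid, and the problem is the one above with $k=0$.

**Proposition 3.1.** *Let Assumption 2.1 hold with $k=0$. For all but finitely many $\alpha\in I$ there is an integer $m(\alpha)$ such that, in every optimal plan, the number of gaps different from $m(\alpha)$ is bounded independently of $N$. In particular $N/n\to m(\alpha)$ as $N\to\infty$.*

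### 3.2 The staircase

When $k>0$, Theorem 2.2 gives $N/n\to\omega(\alpha)$. A first approximation of $\omega(\alpha)$ is the unique positive root $\omega_*(\alpha)$ of
$$\frac{\kappa r}{6}\,\omega_*^3=\bar h+\frac{3K}{\omega_*^2}.\tag{3.1}$$
The function $\omega_*$ is smooth, with $\omega_*\asymp\ell$ and $-\omega_*'\asymp\ell$.

**Theorem 3.2.** *Let Assumption 2.1 hold with $k>0$.*

*(i) The function $\omega$ is continuous and non-increasing, and $\omega=\omega_*(1+O(r^{1/6}))$. In particular, its range is an interval of length $\asymp\ell$.*

*(ii) Each rational number in the interior of this range is the value of $\omega$ on an interval of positive length, which we call its step.*

*(iii) The set of $\alpha\in I$ for which $\omega(\alpha)$ is irrational has Hausdorff dimension zero.*

Parts (ii) and (iii) hold at a fixed positive resistance, for arbitrarily small $k>0$.

### 3.3 Explicit lengths of the steps

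Let $\chi:=K/(\bar h\omega_*^2)$. To leading order, this is the ratio between the risk premium and the cost of effort of an active producer. Define $\delta\in(0,1)$ and $\Delta_s$, which are functions of $\alpha$, by
$$\delta+\frac1\delta=8+\frac2\chi,\qquad \Delta_s:=\frac{(1-\delta)^3}{1+\delta}\,\frac{s\,\delta^{s-1}}{(1-\delta^s)^2},\qquad s\ge1.\tag{3.2}$$
Let $\nu_s$ be the number of reduced fractions with denominator $s$ in $[0,1)$.

**Theorem 3.3.** *Let Assumption 2.1 hold with $k>0$.*

*(i) If $\alpha$ belongs to the step of a reduced fraction with denominator $s$, this step has length*
$$\frac{\Delta_s(\alpha)+O(r^{1/6})}{|\omega_*'(\alpha)|}.$$

*(ii) For fixed $s$, the set of $\alpha\in I$ such that $\omega(\alpha)$ has denominator $s$ has measure $\nu_s\int_I\Delta_s\,\mathrm d\alpha+o(1)$ as $r\to0$. In particular, the spacing is an integer on a set of measure*
$$\int_I\sqrt{\frac{1+3\chi(\alpha)}{1+5\chi(\alpha)}}\;\mathrm d\alpha+o(1).$$

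## 4 Numerical values

The table evaluates $\nu_s\Delta_s$, the limiting local share of time during which the spacing has denominator $s$.

| $\chi$ | $s=1$ | $s=2$ | $s=3$ | $s\ge4$ |
|---|---|---|---|---|
| $\to0$ | 1 | 0 | 0 | 0 |
| 0.1 | 0.931 | 0.062 | 0.007 | $<0.001$ |
| 1 | 0.816 | 0.136 | 0.040 | 0.007 |
| $\to\infty$ | 0.775 | 0.155 | 0.057 | 0.013 |

If $\rho\sigma^2$ stays fixed as $r\to0$, then $\chi\to0$. The fractional steps all exist, but they take a vanishing share of the time. If the risk premium equals the cost of effort, they take about 18% of it. The limiting share is always below $1-\sqrt{3/5}$.

We do not treat binding capacities, networks other than the ring, or the final period in which $\alpha<M_0/\ell$.

## References

1. E. Altman, B. Gaujal, A. Hordijk. Balanced sequences and optimal routing. *J. ACM* 47, 2000.
2. S. Aubry. Exact models with a complete Devil's staircase. *J. Phys. C* 16, 1983.
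3. S. Aubry. The twist map, the extended Frenkel–Kontorova model and the devil's staircase. *Physica D* 7, 1983.
4. S. Aubry, P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8, 1983.
5. P. Bak, R. Bruinsma. One-dimensional Ising model and the complete devil's staircase. *Phys. Rev. Lett.* 49, 1982.
6. V. Bangert. Mather sets for twist maps and geodesics on tori. *Dynamics Reported* 1, 1988.
7. L. Brotcorne, G. Guillot, A. Jofré, B. Vera. Strategic pricing in electricity markets with pollution constraints. arXiv:2609.19968.
8. M. Claveria Mayol. Moral hazard with network effects. arXiv:2406.11660.
9. J. Clough, J. Douthett. Maximally even sets. *J. Music Theory* 35, 1991.
10. E. Denardo, G. Huberman, U. Rothblum. Optimal locations on a line are interleaved. *Oper. Res.* 30, 1982.
11. K. Ding, B. Li, A. Sun. Multi-agent non-discriminatory contracts. arXiv:2601.16835.
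12. J. Escobar, A. Jofré. Monopolistic competition in electricity networks with resistance losses. *Econom. Theory* 44, 2010.
13. B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.* 10, 1985.
14. N. Hernández-Santibáñez, A. Jofré, D. Possamaï. Pollution regulation for electricity generators in a transmission network. arXiv:2111.13505.
15. J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B* 17, 1978.
16. J. Mather. Differentiability of the minimal average action as a function of the rotation number. *Bol. Soc. Brasil. Mat.* 21, 1990.
17. E. Winter. Incentives and discrimination. *Amer. Econ. Rev.* 94, 2004.

## A Reduction of the class of plans

In this appendix $k=0$ is allowed.

### A.1 There are no small producers

For $q>0$, the sensitivity of least absolute value inducing an effort $a>0$ is $-h'(a)/q$. No effort is made if $z=0$ or $q=0$. Minimising $g$ over $z$ therefore leaves $\sum_i(\kappa q_i+w(q_i))$, where $w(0)=0$ and
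$$w(q):=\inf_{a\in[0,A]}\Big\{\alpha q(A-a)+h(a)+\frac{kh'(a)^2}{2q^2}\mathbf 1_{\{a>0\}}\Big\}.\tag{A.1}$$

A constant $\varepsilon>0$ will be chosen in the proof of Lemma A.2. We choose $M_0$ after $\varepsilon$, and $r_0$ last. Put
$$q_*:=\varepsilon\ell,\quad B:=\bar h+\frac K{q_*^2},\quad R:=\Big(\frac Br\Big)^{1/3},\quad \tilde w(q):=\begin{cases}Bq/q_*,&q\le q_*,\\ \bar h+K/q^2,&q\ge q_*.\end{cases}$$
Then $0\le\tilde w\le B$. Once $\varepsilon$ is fixed, $B\asymp1$ and $R\asymp\ell$. The map $q\mapsto\kappa q+\tilde w(q)$ is strictly increasing, because $K/q_*^3=O(1/\ell)$. It is bounded above by
$$F(q):=\kappa q+\bar h+K/q^2,$$
with equality for $q\ge q_*$.

**Lemma A.1.** *We have $w\ge\tilde w$. For $q\ge q_*$ equality holds, and the infimum in (A.1) is attained only at $a=A$.*

*Proof.* Let $q_0:=q_*h(A/2)/B$, so that $q_0\le q_*$ and $q_0\asymp\ell$. If $q\ge q_0$, then $k/q^2=O(1)$, while $\alpha q$ is as large as we wish when $M_0$ is large. The expression in (A.1) is then strictly decreasing on $(0,A]$, and smaller at $A$ than at $0$. Thus $w(q)=\bar h+K/q^2$. If $q\le q_0$, then $w(q)\ge\min\{\alpha qA/2,h(A/2)\}\ge Bq/q_*$ for large $M_0$. ∎

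By (2.1), the net flows $\phi_i:=\phi_i^+-\phi_i^-$ satisfy
$$q_i\ge1+S(\phi_i)+S(-\phi_{i-1}),\tag{A.2}$$
with equality at all nodes exactly when $\phi_i^+\phi_i^-=0$ for all $i$. The *relaxed problem* is to minimise $\sum_i(\kappa q_i+\tilde w(q_i))$ over $\mathbb R_+^N\times\mathbb R^N$ subject to (A.2). It has a solution, since $\sum q_i\ge N+r\sum\phi_i^2$.

A plan is *balanced* if all the inequalities (A.2) are equalities. In that case
$$\phi_i-\phi_{i-1}=q_i-1-\tfrac r2(\phi_i^2+\phi_{i-1}^2),\tag{A.3}$$
and its cost is $\kappa N+\kappa r\sum\phi_i^2+\sum\tilde w(q_i)$.

**Lemma A.2.** *For a suitable $\varepsilon$, every solution of the relaxed problem is balanced and satisfies $|\phi_i|\le C\ell$. Each $q_i$ is zero or lies in $(q_*,C\ell]$. Consecutive active nodes are at a distance between $2$ and $C\ell$.*

*Proof.* The constants $C_1,C_2,C_3$ below do not depend on $\varepsilon$.

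*(i) Balance.* Suppose that (A.2) is strict at $i$. Then $q_i=0$, as otherwise we could lower $q_i$. So $i$ imports power, say $\phi_{i-1}>0$. Lowering this flow slightly creates slack at $i-1$ at no cost. Hence $q_{i-1}=0$, which forces $\phi_{i-2}>0$. Repeating the argument, we find that no node produces, a contradiction.

*(ii) Size of the flows.* We first describe how to *cut* a line with $\phi_i>0$. Set its new flow to $\psi_i=0$, and raise $q_{i+1}$ to restore the balance there. Then visit the nodes $j=i,i-1,\dots$ in turn.

- If $1+S(\psi_j)+S(-\phi_{j-1})\ge0$, make this the production of $j$ and stop.
- Otherwise switch $j$ off, and choose $\psi_{j-1}\in(0,\phi_{j-1})$ with $1+S(\psi_j)+S(-\psi_{j-1})=0$.

The procedure stops at the latest on returning to node $i+1$, whose inflow is now zero. No flow grows in absolute value, and $\sum\tilde w(q_j)$ grows by at most $2B$.

Let $M:=\max|\phi_i|$ and $\tau:=1+rM^2$. By symmetry we may assume $\phi_0=M>0$. Put $i:=\min\{\lfloor M/(3\tau)\rfloor,N-1\}$. By (A.3), $\phi_j\ge2M/3$ for $0\le j\le i$. Cut line $i$. By downward induction $\psi_j\le(i-j)\tau\le M/3$ for $0\le j\le i$. Indeed, stopping at a node $j\ge1$ would require $\phi_{j-1}\le\psi_j+\tau\le M/3$.

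The sum of the squared flows thus falls by at least $(i+1)M^2/3$, and optimality gives
$$\kappa rM^2\min\{M/(3\tau),N\}\le6B.$$
If the minimum is $N\ge R$, then $M^2\le6R^2/\kappa$. Otherwise $\kappa rM^3\le18B(1+rM^2)$, so either $M^3\le36R^3/\kappa$ or $M\le36B/\kappa\le R$. In all cases $M\le C_1R$, and so $\tau\le2$.

*(iii) Transfers.* Consider an arc of $p\le(2C_1+2)R$ nodes, noting that $p<N$. By (A.3), its total production lies between $p-2M$ and $2p+2M$. Switch off some of its producers, of total output $t$, and let another node $x$ of the arc replace them.

To do so, keep the two boundary flows and solve the balance equations from both ends towards $x$. To the right of $x$, the new flows satisfy
$$S(-\phi_{j-1})-S(-\psi_{j-1})=S(\psi_j)-S(\phi_j)+(\text{output removed at }j).$$
For flows of size $O(R)$ we have $S'=1+O(rR)$, and $prR\to0$ as $r\to0$. Induction gives $0\le\psi_j-\phi_j\le2t$. The left side is symmetric. So $q_x$ increases, and the additional losses cost at most
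$$\kappa rp\cdot2t(2M+2t)\le C_2rRpt\le C_3Bt/R.\tag{A.4}$$

*(iv) Conclusion.* Choose $\varepsilon<\bar h^{1/3}/(C_3+1)$, so that $(C_3+1)q_*<R$. Suppose that $0<q_i\le q_*$. Take an arc of $\lceil(2C_1+1)R\rceil$ nodes containing $i$. Its total output $t$ is at least $R$.

If the arc contains a node $x$ with $q_x>q_*$, transfer $q_i$ to $x$. This does not raise $\tilde w(q_x)$ and saves $Bq_i/q_*>C_3Bq_i/R$, a contradiction. Otherwise transfer all the production of the arc to $i$. This replaces the cost $Bt/q_*$ by at most $B+C_3Bt/R\le(C_3+1)Bt/R$, again a contradiction.

Merging two adjacent active nodes would save at least $\bar h$, at a cost $O(rR^2)=O(1/\ell)$ by (A.4). So there are no such nodes. The upper bounds on outputs and gaps follow from the bounds on the production of an arc. ∎

Solutions of the relaxed problem thus respect the capacities, and $w=\tilde w$ at their outputs. By Lemma A.1, **they are exactly the optimal plans of the ISO**. For $k>0$, this also proves Theorem 2.2(i).

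### A.2 A change of variables

The next lemma conjugates the balance equation of an idle node to a translation, as in Abel's functional equation.

**Lemma A.3.** *For any fixed $C$ and small $r$, there is an odd function $\Phi\in C^1([-C\ell,C\ell])$ with $\Phi'\simeq1$ and*
$$1+S\big(\Phi(t-\tfrac12)\big)+S\big(-\Phi(t+\tfrac12)\big)=0.\tag{A.5}$$

*Proof.* Let $u=\frac12+O(r)$ solve $S(-u)=-\frac12$, and set $\Phi(t)=2ut$ on $[-\frac12,\frac12]$. Then (A.5) holds at $t=0$. For $t>0$, use (A.5) to define $\Phi(t+\frac12)$, taking the smaller root. Induction gives $|\Phi(t)|\le2|t|$ on the required range, and
$$\Phi'(t+\tfrac12)=\frac{1+r\Phi(t-\frac12)}{1-r\Phi(t+\frac12)}\,\Phi'(t-\tfrac12).$$
The fraction equals $1$ at $t=0$, so the successive pieces join in a $C^1$ way. It is always $1+O(\ell^{-2})$, so $\Phi'\simeq1$ after $O(\ell)$ steps. Finally, extend $\Phi$ oddly, which makes (A.5) invariant under $t\mapsto-t$. ∎

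Put $U(t):=\frac12+S(\Phi(t-\frac12))$. Then $U'\simeq1$, and (A.5) says that $U$ is odd. Writing $U(t)=-\frac12-S(-\Phi(t+\frac12))$, we get
$$U(t+1)-U(t)=1+r\Phi(t+\tfrac12)^2,\qquad \frac{U'(t+1)}{U'(t)}=\frac{1+r\Phi(t+\frac12)}{1-r\Phi(t+\frac12)}.\tag{A.6}$$

Lift an optimal plan to $\mathbb Z$ and set $Y_i:=i+\frac12+\Phi^{-1}(\phi_i)$. The balance equation becomes
$$q_i=U(Y_i-i)-U(Y_{i-1}-i).$$
So $Y$ takes a constant value $y_j$ between consecutive active nodes $x_j<x_{j+1}$. One may think of $y_j$ as the point where the flow changes direction. From now on $q_j$ denotes the output at $x_j$, so that
$$q_j=Q(y_{j-1},x_j,y_j),\qquad Q(y,x,y'):=U(x-y)+U(y'-x)\simeq y'-y.\tag{A.7}$$
Conversely, increasing sequences $x$ and $y$ with the periodicity of the ring, whose arguments stay in the domain of $\Phi$, define a balanced plan. Its relaxed cost is at most $\sum_jF(q_j)$.

By (A.6), for $y<y'$ the difference $Q(y,x+1,y')-Q(y,x,y')$ has the sign of $2x+1-y-y'$. The neighbours of an active node are idle, so we may move it by one step while keeping the sequence $y$. Hence, in an optimal plan,
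$$x_j\text{ is a nearest integer to }\tfrac12(y_{j-1}+y_j).\tag{A.8}$$

Write $d_j:=x_{j+1}-x_j$ and $\eta_j:=y_j-\frac12(x_j+x_{j+1})$, so that
$$q_j=U(d_j/2+\eta_j)+U(d_{j-1}/2-\eta_{j-1}).\tag{A.9}$$
Let $\mathcal T_d:=\{-\frac{d-1}2,-\frac{d-3}2,\dots,\frac{d-1}2\}$. By (A.6), the power lost in a gap is
$$\mathcal L(d,\eta):=r\sum_{t\in\mathcal T_d}\Phi(t+\eta)^2=U(d/2+\eta)+U(d/2-\eta)-d.$$
Since $U'$ is even, (A.6) also gives
$$\Gamma_d(\eta):=\log\frac{U'(d/2+\eta)}{U'(d/2-\eta)}=\sum_{t\in\mathcal T_d}\log\frac{1+r\Phi(t+\eta)}{1-r\Phi(t+\eta)}.$$
Therefore, for $d$ and $\eta$ of size $O(\ell)$,
$$\Gamma_d(0)=0,\qquad\Gamma_d'\simeq2rd,\qquad\partial_\eta\mathcal L=U'(d/2-\eta)\big(\mathrm e^{\Gamma_d(\eta)}-1\big)\simeq2rd\eta.\tag{A.10}$$
Comparing the sets $\mathcal T_d$ shows that
$$\mathcal L(d+1,0)+\mathcal L(d-1,0)=2\mathcal L(d,\tfrac12),\qquad \mathcal L(d+1,0)-\mathcal L(d-1,0)=2r\Phi(d/2)^2.$$
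With (A.10), and writing $\mathcal L_d:=\mathcal L(d,0)$, we obtain for $d\asymp\ell$
$$\mathcal L_d\simeq\frac{rd^3}{12},\qquad\mathcal L_{d+1}-\mathcal L_d\simeq\frac{rd^2}4,\qquad\mathcal L_{d+1}-2\mathcal L_d+\mathcal L_{d-1}\simeq\frac{rd}2.\tag{A.11}$$

*Proof of Proposition 3.1.* When $K=0$, an optimal plan costs $\kappa N+\sum_j(\bar h+\kappa\mathcal L(d_j,\eta_j))$, with $d_j\le C\ell$. By (A.10), $\mathcal L(d,\eta)\ge\mathcal L_d$.

The functions $\kappa\mapsto(\bar h+\kappa\mathcal L_d)/d$, for $1\le d\le C\ell$, are affine and pairwise distinct. Outside a finite set of prices, their minimum $e_0$ is therefore attained at a single integer $m$. The plan with $\eta=0$, and all gaps equal to $m$ except possibly a shorter one, costs at most $(\kappa+e_0)N$ plus an amount bounded in $N$. Each gap $d\ne m$ of an optimal plan adds at least $\bar h+\kappa\mathcal L_d-e_0d>0$ to $(\kappa+e_0)N$. The number of such gaps is thus bounded. ∎

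## B Positions of the active producers

From now on $K>0$. By Lemma A.2 and (A.7), there are constants $0<b_1<b_2$ such that $[b_1\ell,b_2\ell]$ contains $\omega_*(I)$ and all increments $y_j-y_{j-1}$ of optimal plans. Let $\Omega:=(b_1\ell/2,2b_2\ell)$.

A *configuration* is a sequence $(x_j,y_j)_{j\in\mathbb Z}$ satisfying (A.8) and $y_j-y_{j-1}\in[b_1\ell/3,3b_2\ell]$. It has *type* $(n,P)$ if a shift of the index by $n$ adds the integer $P$ to both coordinates. Its *spacing* is then $P/n$, and its cost is
$$\sum_{j=1}^nG(y_{j-1},y_j),\qquad G(y,y'):=F\big(Q(y,x,y')\big),$$
where $x$ is a nearest integer to $(y+y')/2$. Ties do not affect $G$, which is Lipschitz.

A *ground state* is a configuration of least cost in its type. Ground states exist for all types with spacing in $\Omega$, by compactness modulo integer translations. By Appendix A, an optimal plan with $n$ active producers is a ground state of type $(n,N)$, and no configuration of a type $(n',N)$ is cheaper.

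For a triple $(y,x,y')$ as above, define the marginal costs
$$\pi^+:=F'(Q)\,U'(y'-x),\qquad\pi^-:=F'(Q)\,U'(x-y).$$
We write $\pi_j^\pm$ for their values at $(y_{j-1},x_j,y_j)$.

**Lemma B.1.** *For fixed $y'$, the admissible pairs $(y,x)$ are totally ordered coordinatewise, and $\pi^+$ is strictly decreasing along them. For fixed $y$, $\pi^-$ is strictly increasing in $(x,y')$ in the same sense. Moreover, whenever the four terms are defined,*
$$G(y,y')+G(\tilde y,\tilde y')<G(y,\tilde y')+G(\tilde y,y')\qquad\text{for }y<\tilde y,\ y'<\tilde y'.\tag{B.1}$$

*Proof.* The nearest integer is monotone in the midpoint, which gives the ordering. Since it minimises $Q$ over $x$, the resulting output is strictly decreasing in $y$. The function $F'=\kappa-2K/q^3$ is positive on the relevant range, and strictly increasing because $K>0$. By (A.6), $U'(y'-x)$ is strictly decreasing in the integer $x$. This proves the claim for $\pi^+$, and the one for $\pi^-$ is symmetric. Integrating $\partial_{y'}G=\pi^+$ gives (B.1). ∎

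**Lemma B.2.** *A ground state with spacing $\omega\in\Omega$ satisfies $|y_j-y_{j-1}-\omega|\le1$ and $|\eta_j|\le1$. It is stationary, meaning that $\pi_j^+=\pi_{j+1}^-$ for all $j$. Up to a shift of the index and an integer translation, $x_j=\lfloor j\omega\rfloor$.*

*Proof.* Let $y$ and $\tilde y$ be ground states of the same type. Their pointwise maximum and minimum define configurations of that type. By (B.1) both are ground states, and $y-\tilde y$ cannot have strictly opposite signs at consecutive indices.

The translates $\tilde y_j=y_{j+i}-t$, with $i,t\in\mathbb Z$, are ground states. Suppose that $y_j-y_{j-1}>y_{j+i}-y_{j+i-1}+1$. Choosing $t$ with $0<\tilde y_{j-1}-y_{j-1}\le1$ gives $\tilde y_j<y_j$, which is excluded. So any two increments differ by at most $1$. This gives the first bound, and the second follows from (A.8).

The constraints on the increments are thus slack. Varying $y_j$ with $x$ frozen, which can only overestimate the cost, gives stationarity. By Lemma B.1, stationarity implies that $y$ determines $x$.

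If $y\le\tilde y$ are ground states with $y_j=\tilde y_j$, then
$$\pi_j^+\ge\tilde\pi_j^+=\tilde\pi_{j+1}^-\ge\pi_{j+1}^-=\pi_j^+.$$
Lemma B.1 gives $y_{j\pm1}=\tilde y_{j\pm1}$, and so $y=\tilde y$. Applying this to $\min(y,\tilde y)$ and $y$, we see that any two ground states of the same type are equal or strictly ordered.

Consequently, for all integers $i,t$, the periodic sequence $j\mapsto x_{j+i}-x_j-t$ does not take both signs. Its mean is $i\omega-t$, so
$$\lfloor i\omega\rfloor\le x_{j+i}-x_j\le\lceil i\omega\rceil.$$
If $j$ maximises $x_j-j\omega$, it follows that $x_{j+i}-x_j=\lfloor i\omega\rfloor$ for all $i$. ∎

Stationarity can be rewritten as
$$\Gamma_{d_j}(\eta_j)=\log F'(q_{j+1})-\log F'(q_j).\tag{B.2}$$

**Lemma B.3.** *There is a constant $\vartheta\in(0,1)$ with the following property. If two ground states at the same price, of any types, satisfy $x_j=\tilde x_j$ for $|j|\le p$, then $|\eta_j-\tilde\eta_j|\le C\vartheta^p$ for $j\in\{-1,0\}$.*

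*Proof.* Let $v:=\eta-\tilde\eta$, and take $j$ such that $d_{j-1},d_j,d_{j+1}$ are the same in both states. Subtract the equations (B.2), and use (A.9) and the mean value theorem. This gives
$$\gamma v_j=\mu_+(u_1v_{j+1}-u_2v_j)-\mu_-(u_3v_j-u_4v_{j-1}),$$
where $u_1,\dots,u_4\simeq1$. Here $\gamma\asymp\ell^{-2}$ by (A.10), and $0\le\mu_\pm\le C\ell^{-2}$ since $F''=6K/q^4$. Hence $|v_j|\le\vartheta\max(|v_{j-1}|,|v_{j+1}|)$ for some constant $\vartheta<1$. We iterate this inequality and use $|v|\le2$. ∎

In particular, $x$ determines the ground state. Together with Lemma B.2 and (A.7), this proves **Theorem 2.2(ii)**. It also shows that ground states depend, up to translations, only on their spacing and on the price.

## C The staircase

### C.1 The cost as a function of the spacing

For rational $\omega\in\Omega$, let $\beta(\omega)=\beta(\omega,\kappa)$ be the cost per active producer of a ground state with spacing $\omega$.

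**Lemma C.1.** *The function $\beta$ extends to a strictly convex function on $\Omega$, and $\partial^+\beta>\partial^-\beta$ at every rational point.*

*Proof.* Take ground states of types $(n_1,P_1)$ and $(n_2,P_2)$, both with $y_0\in[0,1)$. Concatenating one period of each gives a configuration of type $(n_1+n_2,P_1+P_2)$. Only two increments change, each by less than $1$. Replacing the types by large multiples, we find that $\beta$ is convex on the rationals. It is bounded, so it extends to a continuous convex function. Strict convexity will follow from the claim on rational points.

Fix a rational $\omega$ with denominator $s$. For large multiples $n$ of $s$, take the ground states of types $(n,n\omega\pm1)$ with active nodes $\lfloor j\omega\pm j/n\rfloor$. Along a subsequence they converge pointwise to stationary configurations $(x,y)$ and $(\tilde x,\tilde y)$, whose increments are within $1$ of $\omega$. We have $x_s-\tilde x_s=1$ and $x_{-s}-\tilde x_{-s}=-1$. By (A.8), $y-\tilde y$ is neither everywhere positive nor everywhere negative. There are two cases.

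- It has strictly opposite signs at two consecutive indices. Exchanging the tails of $y$ and $\tilde y$ there strictly lowers the sum of the affected terms $G$, by (B.1).
- It vanishes at some $j$. Then $\pi_j^+\ne\tilde\pi_j^+$, since otherwise stationarity and Lemma B.1 would show inductively that the configurations coincide. Exchanging the tails at $j$ leaves the cost unchanged and destroys stationarity at $j$. A small move of that point strictly lowers the cost.

By continuity of $G$, the same local operation on the two periodic ground states saves at least some $\varepsilon_0>0$, for all large $n$ in the subsequence. It joins their two cycles into one, which follows the first state for a period and then the second for a period. The result has type $(2n,2n\omega)$, so
$$2n\beta(\omega)\le n\beta(\omega+1/n)+n\beta(\omega-1/n)-\varepsilon_0.$$
Letting $n\to\infty$ gives $\partial^+\beta(\omega)-\partial^-\beta(\omega)\ge\varepsilon_0$. ∎

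Fix an integer $m$ and let $J:=[m-1,m+1]\cap\Omega$. Consider the sequences $x_j=\lfloor j\omega+\theta\rfloor$, with $\omega\in J$ rational and $\theta\in[0,1)$. If $\omega$ has denominator $s$, they are the $s$ translates of $(\lfloor j\omega\rfloor)_j$ with $x_0=0$, each obtained for a set of $\theta$ of measure $1/s$.

For a function $f$ of these sequences, put $\langle f\rangle(\omega):=\int_0^1f\,\mathrm d\theta$. This is the mean along the ground state. For example, $\beta=\langle F(q_0)\rangle$. We call $f$ *$b$-local* if, for every $p\ge0$,
$$|f(x)-f(\tilde x)|\le b\vartheta^p\quad\text{whenever }x_j=\tilde x_j\text{ for }|j|\le p.$$

**Lemma C.2.** *If $f$ is $b$-local, then $\langle f\rangle$ is $Cb$-Lipschitz. Let $p\ge1$. On an interval containing no fraction of denominator at most $2p$, $\langle f\rangle$ is the sum of an affine function and a $Cbp^2\vartheta^p$-Lipschitz function. This holds for any fixed $\vartheta\in(0,1)$.*

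*Proof.* Choose $f_i$ depending only on $(x_j)_{|j|\le i}$, with $|f-f_i|\le b\vartheta^i$. The function $f_0$ is constant. The set of $\theta$ where $\lfloor j\omega+\theta\rfloor\ne\lfloor j\omega'+\theta\rfloor$ has measure at most $|j||\omega-\omega'|$. Hence $\langle f_i-f_{i-1}\rangle$ is $4b\vartheta^{i-1}i(i+1)$-Lipschitz. Summing over $i\ge1$, or over $i>p$, gives the two Lipschitz bounds.

The word $(x_j)_{|j|\le p}$ changes only when $\theta$ crosses the fractional part of some $-j\omega$ with $|j|\le p$. On an interval as in the statement, these points are affine in $\omega$ and keep their order, and the words between them do not change. So $\langle f_p\rangle$ is affine there. ∎

The cost per node is $e(\omega,\kappa):=\beta(\omega,\kappa)/\omega$. Define
$$\Theta^\pm(\omega,\kappa):=\omega^2\partial^\pm e=\omega\,\partial^\pm\beta-\beta.$$
As measures in $\omega$, $\mathrm d\Theta^+=\omega\,\mathrm d(\partial^+\beta)$. So $\Theta^\pm$ are strictly increasing in $\omega$.

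**Lemma C.3.** *For $\omega\in\Omega$, and $\kappa<\kappa'$ corresponding to prices in $I$,*
$$e(\omega,\kappa)-\kappa\simeq\frac{\kappa r\omega^2}{12}+\frac{\bar h}\omega+\frac K{\omega^3},\tag{C.1}$$
$$\Theta^\pm(\omega,\kappa')-\Theta^\pm(\omega,\kappa)\simeq(\kappa'-\kappa)\frac{r\omega^3}6.\tag{C.2}$$

*Proof.* For rational $\omega$, the mean output is $\omega+\bar{\mathcal L}$, where $\bar{\mathcal L}:=\langle\mathcal L(d_0,\eta_0)\rangle$. The function $\langle\mathcal L_{d_0}\rangle$ is the linear interpolation of $d\mapsto\mathcal L_d$. By (A.10) and Lemma B.3, the remainder $\mathcal L(d_0,\eta_0)-\mathcal L_{d_0}$ is $O(\ell^{-2})$ and $O(\ell^{-2})$-local.

Lemma C.2 and (A.11) now show that $\bar{\mathcal L}\simeq r\omega^3/12$, and that its difference quotients on each $J$ are $\simeq r\omega^2/4$. Since $q_j\simeq\omega$, we get (C.1). We also see that the difference quotients of $\bar{\mathcal L}/\omega$ on $J$ are $\simeq r\omega/6$.

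The function $\beta(\omega,\cdot)$ is a minimum of affine functions of $\kappa$, with supergradient $\omega+\bar{\mathcal L}$. Therefore
$$e(\omega,\kappa')-e(\omega,\kappa)=\int_\kappa^{\kappa'}\Big(1+\frac{\bar{\mathcal L}(\omega,u)}\omega\Big)\mathrm du.$$
Taking difference quotients in $\omega$ and extending by continuity gives (C.2). ∎

### C.2 Proofs

*Proof of Theorem 2.2(iii).* The spacing of an optimal plan lies in $[b_1\ell,b_2\ell]$ and minimises $e(\cdot,\kappa)$ among the numbers $N/n'\in\Omega$. Letting $N\to\infty$, we see that $e(\cdot,\kappa)$ attains its minimum over $\Omega$ in $[b_1\ell,b_2\ell]$. We call the minimiser $\omega(\alpha)$.

Since $\Theta^\pm$ are strictly increasing, this point is unique, and $e$ is strictly decreasing before it and strictly increasing after it. Hence $|n-N/\omega(\alpha)|<1$. By (C.2), $e(\cdot,\kappa')-e(\cdot,\kappa)$ is strictly increasing when $\kappa'>\kappa$. So the optimal $n$ is non-decreasing in the price, and $\omega(\alpha)$ is non-increasing. ∎

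*Proof of Theorem 3.2.* (i) Continuity follows from the uniqueness of the minimiser and the joint continuity of $e$. The right side of (C.1) is minimal at $\omega_*$. After multiplication by $\ell$, it is a bounded and uniformly strongly convex function of $\omega/\ell$. An error $O(1/\ell)$ therefore moves its minimiser, in this variable, by $O(\ell^{-1/2})=O(r^{1/6})$.

(ii) A number $\omega$ is the optimal spacing exactly when $\Theta^-(\omega,\kappa)\le0\le\Theta^+(\omega,\kappa)$. Let $\omega$ be in the interior of the range. By (C.2), this condition defines an interval $[\kappa_1,\kappa_2]$ with $\Theta^+(\omega,\kappa_1)=0=\Theta^-(\omega,\kappa_2)$. Moreover,
$$(\kappa_2-\kappa_1)\frac{r\omega^3}6\simeq\Theta^+(\omega,\kappa_2)=\omega\,(\partial^+\beta-\partial^-\beta)(\omega,\kappa_2).\tag{C.3}$$
For rational $\omega$, the right side is positive by Lemma C.1.

(iii) The fractions with denominator at most $2p$ cut $\Omega$ into $O(\ell p^2)$ open intervals. The function $F(q_0)$ is $O(1)$-local, by (A.9) and Lemma B.3. So by Lemma C.2, on each of these intervals the values of $\Theta^\pm(\cdot,\kappa)$ differ by $O(\ell p^2\vartheta^p)$, uniformly in $\kappa$.

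Suppose that the optimal spacings $\omega\ge\omega'$ at $\kappa<\kappa'$ lie in the same interval. Since $\Theta^-(\omega',\kappa')\le0\le\Theta^+(\omega,\kappa)$, (C.2) gives
$$\kappa'-\kappa\le C\big(\Theta^+(\omega,\kappa)-\Theta^-(\omega',\kappa)\big)\le C\ell p^2\vartheta^p.$$
The prices with irrational spacing are thus covered by $O(\ell p^2)$ sets of diameter $O(\ell p^2\vartheta^p)$. Letting $p\to\infty$ with $r$ fixed shows that their Hausdorff measure is zero in every positive dimension. ∎

## D Lengths of the steps

*Proof of Theorem 3.3.* Fix a fraction as in (i), and let $m$ be a nearest integer to it. We work with spacings in $J=[m-1,m+1]$, at the endpoint $\kappa=\kappa_2$ of its step. Put
$$\gamma:=\kappa rm\asymp\ell^{-2},\qquad\mu:=3K/m^4=O(\ell^{-2}),$$
$$u_j:=d_j-m\in\{-1,0,1\},\qquad\zeta_j:=\tfrac12(u_{j-1}+u_j)+\eta_j-\eta_{j-1}.$$

*Step 1: a quadratic approximation.* Let $q^\circ:=2U(m/2)=m+O(1)$. By (A.9), $q_j-q^\circ=\zeta_j+O(1/\ell)$. Define
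$$f:=F(q_0)-F(q^\circ)-F'(q^\circ)(q_0-q^\circ)+F'(q^\circ)\Big(\mathcal L(d_0,\eta_0)-\mathcal L_m-\frac{u_0}2(\mathcal L_{m+1}-\mathcal L_{m-1})\Big).$$
Since $\langle q_0\rangle=\omega+\bar{\mathcal L}$ and $\langle u_0\rangle=\omega-m$, the function $\beta-\langle f\rangle$ is affine in $\omega$. Taylor's formula, (A.10), (A.11) and $F'(q^\circ)\simeq\kappa$ give
$$f=\gamma\big(\tfrac14u_0^2+\eta_0^2\big)+\mu\zeta_0^2+O(\ell^{-3}).\tag{D.1}$$
The derivatives of $f$ in $\eta_{-1}$ and $\eta_0$ are $O(\ell^{-2})$. So $f$ is $O(\ell^{-2})$-local, by Lemma B.3.

Similarly, (B.2) reads $\gamma\eta_j=\mu(\zeta_{j+1}-\zeta_j)+O(\ell^{-3})$. Let $\eta^0$ be the periodic solution of this equation without its error term, that is
$$(\gamma+2\mu)\eta_j^0-\mu(\eta_{j-1}^0+\eta_{j+1}^0)=\tfrac\mu2(u_{j+1}-u_{j-1}).$$
The maximum principle gives $|\eta-\eta^0|=O(1/\ell)$. Let $f^0$ be the quadratic expression in (D.1), evaluated at $\eta^0$. The argument of Lemma B.3 shows that $f^0$ is $O(\ell^{-2})$-local, after increasing $\vartheta<1$ if necessary.

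Thus $f-f^0$ is both $O(\ell^{-3})$ and $O(\ell^{-2})$-local. Taking the geometric mean of the two bounds, it is $O(\ell^{-5/2})$-local with $\sqrt\vartheta$ in place of $\vartheta$. By Lemma C.2, the jumps of the derivatives of $\beta$ and $\langle f^0\rangle$ differ by $O(\ell^{-5/2})$.

*Step 2: solving the quadratic problem.* The sequence $\eta^0$ minimises the mean of the quadratic expression in (D.1) over periodic $\eta$. In the discrete Fourier basis, the minimum is the quadratic form in $u$ with symbol
$$\frac\gamma4+\frac{\gamma\mu\cos^2(t/2)}{\gamma+4\mu\sin^2(t/2)}=\frac{\gamma(\gamma/4+\mu)}{\gamma+4\mu\sin^2(t/2)}=\Big(\frac\gamma4+\mu\Big)\frac{1-\hat\delta}{1+\hat\delta}\sum_{j\in\mathbb Z}\hat\delta^{|j|}\cos(jt),$$
where $\hat\delta\in(0,1)$ solves $\hat\delta+1/\hat\delta=2+\gamma/\mu$.

Let $V_j:=\langle(x_j-jm)^2\rangle$. Then $V_0=0$, $V_{-j}=V_j$ and $2\langle u_0u_j\rangle=V_{j+1}-2V_j+V_{j-1}$. Summation by parts gives
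$$\langle f^0\rangle=\Big(\frac\gamma4+\mu\Big)\frac{(1-\hat\delta)^3}{1+\hat\delta}\sum_{j\ge1}\hat\delta^{j-1}V_j.$$
The function $V_j$ is the linear interpolation of $t\mapsto t^2$ between the integers, evaluated at $j(\omega-m)$. Its derivative jumps by $2j$ when $j\omega\in\mathbb Z$, and nowhere else. At a fraction with denominator $s$, we sum over the multiples $j$ of $s$ and obtain
$$\partial^+\beta-\partial^-\beta=\Big(\frac\gamma2+2\mu\Big)\bigg(\frac{(1-\hat\delta)^3}{1+\hat\delta}\frac{s\hat\delta^{s-1}}{(1-\hat\delta^s)^2}+O(\ell^{-1/2})\bigg).\tag{D.2}$$

*Step 3: conclusion.* By (C.3) and (D.2), the step has length $O(1/\ell)$. On it, $m=\omega_*(1+O(\ell^{-1/2}))$ by Theorem 3.2(i). Equation (3.1) then gives
$$\frac\gamma\mu=\Big(6+\frac2\chi\Big)\big(1+O(\ell^{-1/2})\big),\qquad\Big|\frac{\mathrm d\omega_*}{\mathrm d\kappa}\Big|=\frac{rm^2/6}{\gamma/2+2\mu}\big(1+O(\ell^{-1/2})\big).$$
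So $\hat\delta=\delta+O(\ell^{-1/2})$, where $\delta<4-\sqrt{15}$. The expression for $\Delta_s$ in (3.2) is Lipschitz in $\delta\in[0,\frac12]$, uniformly in $s$. Inserting (D.2) into (C.3) yields
$$(\kappa_2-\kappa_1)\Big|\frac{\mathrm d\omega_*}{\mathrm d\kappa}\Big|=\Delta_s+O(\ell^{-1/2}).$$
This is (i), because $\kappa$ is affine in $\alpha$.

For (ii), we sum (i) over the fractions with denominator $s$, of which each unit interval contains $\nu_s$. There are $O(\nu_s\ell)$ terms, each with error $O(\ell^{-3/2})$. The two extreme values of $\omega$ are taken on sets of length $O(\ell^{-1/2})$, by Theorem 3.2(i). The functions $\Delta_s$ and $\ell/|\omega_*'|$ are bounded and Lipschitz in the variable $\omega_*/\ell$, which differs from $\omega/\ell$ by $O(\ell^{-1/2})$. Up to $o(1)$, the sum is therefore a Riemann sum for
$$\nu_s\int_{\omega_*(I)}\frac{\Delta_s}{|\omega_*'|}\,\mathrm d\omega_*=\nu_s\int_I\Delta_s\,\mathrm d\alpha.$$
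Finally,
$$\Delta_1^2=\Big(\frac{1-\delta}{1+\delta}\Big)^2=\frac{\delta+1/\delta-2}{\delta+1/\delta+2}=\frac{1+3\chi}{1+5\chi}.\qquad∎$$
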